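# A SHORT PROOF OF ALEXANDER'S CENTRAL LIMIT THEOREM FOR VAPNIK–ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

Alexander (1987) showed that an admissibly measurable VC graph class is a Donsker class if it is pregaussian and its envelope has tail $o(u^{-2})$. We give a short proof under the same hypotheses, together with the converse, which concerns the centered envelope. The proof rests on a moment inequality of Rosenthal type. This inequality comes from a Gaussian comparison in which a fractional Brownian field absorbs the difference between the empirical and the true $L^2$ distance.

*Key words and phrases.* Donsker class, VC graph class, Gaussian comparison, Rosenthal inequality, fractional Brownian field.

## 1. Introduction.

Consider independent observations $X_1,X_2,\dots$ from a law $P$ on $(T,\mathscr B)$, and put
$$P_n:=n^{-1}\sum_{i\le n}\delta_{X_i},\qquad \nu_n:=n^{1/2}(P_n-P).$$
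We abbreviate $\int f\,dQ$ to $Q(f)$. Let $\mathscr F$ be a class of real measurable functions which are square integrable for $P$. Its *envelope* and *centered envelope* are
$$F:=\sup_{f\in\mathscr F}|f|,\qquad F_P:=\sup_{f\in\mathscr F}|f-P(f)|.$$
Write $\|\cdot\|_{\mathscr F}$ for the norm of $l^\infty(\mathscr F)$, $e_Q$ for the $L^2(Q)$ distance, and $\rho_P(f,g)$ for the standard deviation of $f-g$ under $P$. The class is *$P$-pregaussian* if the centered Gaussian process $G_P$ with covariance $P(fg)-P(f)P(g)$ has a version whose paths are bounded and uniformly $\rho_P$-continuous. It is *$P$-Donsker* if, in addition, the $\nu_n$ lie a.s. in $l^\infty(\mathscr F)$ and converge weakly there to $G_P$.

By the work of Dudley (1978) and Pollard (1982, 1984), a suitably measurable VC graph class with $P(F^2)<\infty$ is $P$-Donsker. Alexander (1987) proved that it is enough for the class to be $P$-pregaussian, with $u^2P[F>u]\to0$. The textbook account in van der Vaart and Wellner (1996), Section 2.6, refers to his paper for this refinement.

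The difficulty is that the usual entropy bounds are proportional to $P(F^2)^{1/2}$, which may now be infinite. Alexander truncates twice, cuts $T$ into strata on which $F$ varies by a bounded factor, and selects a net of a different mesh on each stratum. He controls the resulting errors with an exponential inequality from Alexander (1984), Chang's ratio theorem for empirical d.f.'s, and Bernstein's inequality.

The proof below has one truncation, no strata and no exponential inequality for empirical processes. For symmetric, suitably measurable classes $\mathscr H$ with polynomial covering numbers relative to a bounded majorant $H$, we show that
$$E^*\|\nu_n\|_{\mathscr H}\le (2\pi)^{1/2}\,w_P(\mathscr H)+K\big(n^{-1/2}P(H^3)\big)^{1/3},\tag{1.1}$$
where $w_P$ is the Gaussian width in $L^2(P)$. When $H$ is a multiple of the envelope truncated at $n^{1/2}$, the tail condition makes the last term tend to $0$. The pregaussian hypothesis controls the other term.

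Several ideas are borrowed. The passage from a Rosenthal inequality to a CLT under these two hypotheses is due to Pisier and Zinn (1978) for $L^p$ spaces, $p>2$, and was developed by Ledoux (1985). Gaussian randomization followed by Gaussian comparison is the method of Giné and Zinn (1984), and Alexander also uses it. Merging rescaled classes so as to apply an inequality only once is a known device for ratio bounds; see Giné and Koltchinskii (2006), Remark 2.6.

The estimates closest to ours appear to be Chatterjee's (2005) Gaussian comparison with a constant additive error, and the Gaussian approximation of suprema by Chernozhukov, Chetverikov and Kato (2014). Their error terms contain logarithms, of the size of the index set or of $n$, for which the tail condition leaves no room. The step which we have not seen elsewhere is to bound the discrepancy between $e_{P_n}^2$ and $e_P^2$ by a fractional power of a third Hilbert distance, as in (3.4) below, and to treat that power as the variance of a further Gaussian process.

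## 2. The main results.

We keep the framework of Alexander (1987). The *graph region* of $f$ is the set of $(t,x)\in T\times\mathbb R$ with $x$ between $0$ and $f(t)$, endpoints included. Suppose that for some $m$, there is no $m$-point set all of whose subsets are cut out by graph regions of members of $\mathscr F$. Then $\mathscr F$ is a *VC graph class*, and the least such $m$ is its *index*.

The $X_i$ are the coordinates on the product $(\Omega,\mathbb P)$ of $(T^\infty,P^\infty)$ with the Lebesgue unit interval. Outer probability and expectation are denoted $\mathbb P^*$ and $E^*$, and weak convergence is defined through $E^*$. The a.s. least measurable majorant of a function $\varphi$ is $\varphi^*$. Set
$$\mathscr F'(\alpha):=\{f-g: f,g\in\mathscr F,\ e_P(f,g)<\alpha\},\qquad 
\mathscr F'':=\{f_1-f_2-f_3+f_4: f_j\in\mathscr F\}.$$

A class $\mathscr H$ is *supremum measurable* if $\sup_{h\in\mathscr H}|q(h(X_1),\dots,h(X_m))|$ is completion measurable for every $m$ and every linear or quadratic $q$. It is *deviation measurable* if this holds for $\mathscr H$ and for each $\mathscr H'(\alpha)$, $\alpha>0$. Finally, $\mathscr F$ is *admissibly measurable* if the classes
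$$\big\{h1_{[a<F^*\le b]}: h\in\mathscr F'',\ P(h^21_{[a<F^*\le b]})<\alpha\big\},\qquad \alpha>0,\ 0\le a<b<\infty,\tag{2.1}$$
are all deviation measurable.

A $P$-pregaussian class is a *functional $P$-Donsker class* if $\Omega$ carries independent copies $G_1,G_2,\dots$ of $G_P$ for which
$$n^{-1/2}\max_{k\le n}\Big\|\sum_{j\le k}(\delta_{X_j}-P-G_j)\Big\|_{\mathscr F}\to0\quad\text{in outer probability.}$$
We use the general criterion of Dudley and Philipp (1983) and Dudley (1984, 1985).

**THEOREM 2.1.** *The $P$-Donsker and functional $P$-Donsker properties coincide. They hold if and only if, with $d=\rho_P$, the class $\mathscr F$ is $d$-totally bounded and*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P^*\Big[\sup_{d(f,g)<\delta}|\nu_n(f-g)|>\varepsilon\Big]=0\quad\text{for each }\varepsilon>0.$$
*The same two conditions with $d=e_P$ are sufficient.*

The result to be proved is Theorem 2.2 of Alexander (1987).

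**THEOREM 2.2.** *An admissibly measurable VC graph class $\mathscr F$ is a (functional) $P$-Donsker class whenever it is $P$-pregaussian and*
$$u^2P[F^*>u]\to0\quad\text{as }u\to\infty.\tag{2.2}$$
*In the other direction, a (functional) $P$-Donsker class is $P$-pregaussian and satisfies*
$$u^2P[F_P^*>u]\to0\quad\text{as }u\to\infty.\tag{2.3}$$

To state (1.1) precisely, let $N(\varepsilon,S,d)$ be the least number of closed $d$-balls of radius $\varepsilon$, centered in $S$, needed to cover $S$. Call a measure *discrete* if it is a finite nonnegative combination of point masses. In the terminology of Nolan and Pollard (1987), a class $\mathscr H$ of measurable functions is *Euclidean for* a measurable function $H:T\to[0,\infty)$, with constants $A$ and $v$, if $|h|\le H$ for all $h\in\mathscr H$ and
$$N\big(\varepsilon Q(H^2)^{1/2},\mathscr H,e_Q\big)\le A\varepsilon^{-v}\quad\text{for all }0<\varepsilon\le1\text{ and all discrete }Q.$$
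This condition is unaffected by normalizing $Q$.

For a centered Gaussian process $Y$ on a set $S$, the symbol $E\sup_S Y$ means the supremum of $E\max_{S_0}Y$ over finite $S_0\subset S$. Let $W_Q$ be the isonormal process on $L^2(Q)$, which is centered Gaussian with covariance $Q(fg)$. The *Gaussian width* of $\mathscr H$ is
$$w_Q(\mathscr H):=E\sup_{\mathscr H}W_Q .$$

**THEOREM 2.3.** *Let $\mathscr H=-\mathscr H$ be deviation measurable, and Euclidean for a bounded function $H$ with constants $A$ and $v$. Then (1.1) holds for every $n$, with $K$ depending only on $A$ and $v$.*

## 3. Proof of the moment inequality.

Randomization reduces (1.1) to a comparison of $w_{P_n}(\mathscr H)$ with $w_P(\mathscr H)$. We obtain it by applying the ordinary maximal inequality to a class of truncated squares, in which the truncation level is part of the index. The level can then be optimized separately for each pair of functions.

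Throughout, $K$ denotes a constant which depends only on the Euclidean constants involved and may change from line to line. For a Gaussian process put $d_Y(s,t):=(E(Y(s)-Y(t))^2)^{1/2}$. We quote four classical facts.

**(A)** *The Sudakov–Fernique inequality.* If $Y$ and $Y'$ are centered Gaussian processes on $S$ and $d_Y\le d_{Y'}$, then $E\sup_SY\le E\sup_SY'$ (Ledoux and Talagrand (1991), Section 3.3).

**(B)** *Dudley's entropy bound.* For a centered Gaussian process, $E\sup_SY$ is at most a universal constant times $\int_0^\infty(\log N(\varepsilon,S,d_Y))^{1/2}d\varepsilon$ (Ledoux and Talagrand (1991), Theorem 11.17).

**(C)** *Symmetrization.* Let $\nu_n^0(h):=n^{-1/2}\sum_{i\le n}\varepsilon_ih(X_i)$, where the $\varepsilon_i$ are independent random signs defined on a separate factor of the probability space. Then $E^*\|\nu_n\|_{\mathscr H}\le2E^*\|\nu_n^0\|_{\mathscr H}$ for any class $\mathscr H$ of integrable functions (van der Vaart and Wellner (1996), Lemma 2.3.1).

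**(D)** *The Dudley–Pollard covering bound.* A VC graph class is Euclidean for every finite measurable majorant of its envelope, with constants depending only on its index (Pollard (1984), Chapter II; van der Vaart and Wellner (1996), Section 2.6).

The next three lemmas are also standard. We include their proofs.

**LEMMA 3.1.** *Let $\mathscr G$ and $\mathscr H$ be Euclidean for $G$ and $H$. Then any class of sums or differences $g\pm h$ is Euclidean for $G+H$, and any class of products $gh$ is Euclidean for $GH$, where $g\in\mathscr G$ and $h\in\mathscr H$. The new constants depend only on the old ones.*

**PROOF.** For sums and differences, combine nets by the triangle inequality. For products, use
$$e_Q(gh,g'h')\le e_{H^2Q}(g,g')+e_{G^2Q}(h,h')$$
and take nets for the discrete measures $H^2Q$ and $G^2Q$. Moving the centers of a cover into a subclass at most doubles its radius. □

**LEMMA 3.2.** *Let $\mathscr H$ be Euclidean for $H$, let $Q$ be discrete, and let $\theta$ be $1$ or $1/3$. There is a centered Gaussian process $Y$ on $\mathscr H$ with $d_Y=e_Q^{\theta}$, and every such process satisfies*
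$$E\sup_{\mathscr H}Y\le K\,Q(H^2)^{\theta/2}.$$

**PROOF.** We may assume $Q\ne0$. For $\theta=1$ take $W_Q$. For $\theta=1/3$, identify $L^2(Q)$ with some $\mathbb R^m$. Rotation and scaling show that
$$\int_{\mathbb R^m}\big|e^{i\langle x,u\rangle}-e^{i\langle y,u\rangle}\big|^2\,|u|^{-m-2/3}\,du=c_m|x-y|^{2/3},\qquad 0<c_m<\infty.$$
So $\mathbb R^m$ with the distance $|x-y|^{1/3}$ embeds isometrically in a Hilbert space (Schoenberg (1938)). Composing the embedding with an isonormal process gives $Y$. This is the fractional Brownian field of index $1/3$.

With $r:=Q(H^2)^{\theta/2}$, the $d_Y$-diameter of $\mathscr H$ is at most $2r$, and $N(\varepsilon r,\mathscr H,d_Y)\le A\varepsilon^{-v/\theta}$ for $\varepsilon\le1$. Now apply (B). □

**LEMMA 3.3.** *Let $\mathscr H=-\mathscr H$ be Euclidean for a bounded function $H$. Suppose $\|\nu_n^0\|_{\mathscr H}$ is completion measurable for each fixed choice of signs. Then*
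$$E^*\|\nu_n\|_{\mathscr H}\le(2\pi)^{1/2}E^*w_{P_n}(\mathscr H)\le K\,P(H^2)^{1/2}.\tag{3.1}$$

**PROOF.** Fix the sample. We may realize $W_{P_n}(h)$ as $n^{-1/2}\sum_{i\le n}\varepsilon_i|\xi_i|h(X_i)$, with independent standard normal $\xi_i$. Jensen's inequality in the $\xi_i$ gives
$$(2/\pi)^{1/2}E_\varepsilon\|\nu_n^0\|_{\mathscr H}\le w_{P_n}(\mathscr H).$$
The first inequality follows from (C) and Fubini's theorem. For the second, Lemma 3.2 gives $w_{P_n}(\mathscr H)\le KP_n(H^2)^{1/2}$, and we take expectations. □

**PROOF OF THEOREM 2.3.** Let $\mathscr D:=\{f-g:f,g\in\mathscr H\}$ and
$$\mathscr K:=\big\{\pm s^{-1/2}h^21_{[H\le s]}: h\in\mathscr D,\ s>0\text{ rational}\big\}.$$
We check that Lemma 3.3 applies to $\mathscr K$.

The functions $s^{-1/2}1_{[0<H\le s]}$, $s>0$, form a VC graph class of index at most $3$. Indeed, the values of $s$ for which the graph region contains a given point form an interval, so at most seven subsets of three given points are cut out. These functions are dominated by $H^{-1/2}1_{[H>0]}$, and members of $\mathscr D$ vanish where $H=0$. By (D) and Lemma 3.1, $\mathscr K$ is therefore Euclidean for $4H^{3/2}$.

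As for measurability, $\mathscr D$ equals $\mathscr H'(\alpha)$ for large $\alpha$, so it is supremum measurable. Once the signs, the number $s$ and the set $\{i\le n:H(X_i)\le s\}$ are specified, $\nu_n^0(h^21_{[H\le s]})$ is a fixed quadratic form in the $h(X_i)$. There are only countably many such specifications, so $\|\nu_n^0\|_{\mathscr K}$ is completion measurable.

Hence, by (3.1), the random variable $Z:=\|\nu_n\|_{\mathscr K}^*$ satisfies
$$EZ\le K\,P(H^3)^{1/2}.\tag{3.2}$$

For $h\in\mathscr D$ and rational $s>0$, splitting $h^2$ according to whether $H\le s$ gives
$$P_n(h^2)\le P(h^2)+Z\,(s/n)^{1/2}+s^{-1}P_n(Hh^2).\tag{3.3}$$
This holds for all $h$ and $s$ simultaneously, so we may optimize $s$ for each $h$. For $a,b\ge0$ we have $\inf_s(as^{1/2}+b/s)\le2a^{2/3}b^{1/3}$. Writing $Q$ for the discrete measure $HP_n$, we obtain
$$e_{P_n}(f,g)^2\le e_P(f,g)^2+2(Z^2/n)^{1/3}\,e_Q(f,g)^{2/3}\qquad\text{for all }f,g\in\mathscr H.\tag{3.4}$$

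Now fix the sample. Let $Y$ be the process of Lemma 3.2 for this $Q$ and $\theta=1/3$, taken independent of $W_P$. The right side of (3.4) is exactly the variance of the increment of
$$W_P+2^{1/2}(Z^2/n)^{1/6}\,Y$$
between $f$ and $g$. Since $Q(H^2)=P_n(H^3)$, (A) and Lemma 3.2 give
$$w_{P_n}(\mathscr H)\le w_P(\mathscr H)+Kn^{-1/6}Z^{1/3}P_n(H^3)^{1/6}.$$
By Hölder's inequality and (3.2),
$$E\big[Z^{1/3}P_n(H^3)^{1/6}\big]\le(EZ)^{1/3}P(H^3)^{1/6}\le K\,P(H^3)^{1/3}.$$
The first inequality in (3.1), applied to $\mathscr H$, now yields (1.1). □

## 4. Proof of the main theorem.

We need one more classical fact. If $\mathscr F$ is $P$-pregaussian, then it is $\rho_P$-totally bounded and $E\|G_P\|_{\mathscr F}<\infty$. These are consequences of Sudakov's minoration and the integrability of Gaussian norms (Ledoux and Talagrand (1991), Chapter 3).

**PROOF OF THEOREM 2.2.** *Sufficiency.* By (2.2), $\sup_{\mathscr F}|P(f)|\le P(F^*)<\infty$. Since
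$$e_P(f,g)^2=\rho_P(f,g)^2+(P(f)-P(g))^2,$$
the class $\mathscr F$ is $e_P$-totally bounded. By Theorem 2.1 and Markov's inequality, it is enough to prove
$$\lim_{\delta\to0}\limsup_{n\to\infty}E^*\|\nu_n\|_{\mathscr F'(\delta)}=0.\tag{4.1}$$

Let $M_n$ denote multiplication by $1_{[F^*\le\sqrt n]}$, and put
$$\mathscr H_{n,\delta}:=\{M_nh: h\in\mathscr F'',\ P((M_nh)^2)<\delta^2\}.$$
This class is symmetric and contains $M_n\mathscr F'(\delta)$. It is the class (2.1) with $a=0$, $b=\sqrt n$ and $\alpha=\delta^2$, so it is deviation measurable. Also, $M_n\mathscr F$ is a VC graph class of index at most that of $\mathscr F$. By (D) and Lemma 3.1, $\mathscr H_{n,\delta}$ is Euclidean for $4M_nF^*$, with constants free of $n$ and $\delta$.

For $h\in\mathscr F'(\delta)$ we have $|\nu_n(h-M_nh)|\le2\sqrt n\,(P_n+P)(F^*1_{[F^*>\sqrt n]})$. Theorem 2.3 therefore gives
$$E^*\|\nu_n\|_{\mathscr F'(\delta)}\le(2\pi)^{1/2}w_P(\mathscr H_{n,\delta})+K\beta_n^{1/3}+4\gamma_n,\tag{4.2}$$
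where
$$\beta_n:=n^{-1/2}P\big((M_nF^*)^3\big)\le3n^{-1/2}\int_0^{\sqrt n}u^2P[F^*>u]\,du,$$
$$\gamma_n:=\sqrt n\,P\big(F^*1_{[F^*>\sqrt n]}\big)=nP[F^*>\sqrt n]+\sqrt n\int_{\sqrt n}^\infty P[F^*>u]\,du.$$
Both sequences tend to $0$ by (2.2).

It remains to bound the width. Given $\eta>0$, choose $f_1,\dots,f_m\in\mathscr F$ so that each $f\in\mathscr F$ is at $e_P$-distance less than $\eta$ from some $f_j$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the span of $M_nf_1,\dots,M_nf_m$. The linear contraction $L:=(I-\Pi)M_n$ annihilates every $f_j$, so $\pm L\mathscr F\subset L\mathscr F'(\eta)$. Thus each $h\in\mathscr H_{n,\delta}$ is the sum of $\Pi h$ and four elements of $L\mathscr F'(\eta)$.

The functions $\Pi h$ lie in the ball of radius $\delta$ in a space of dimension at most $m$, and this ball has width at most $\delta m^{1/2}$. Width is subadditive under sums of sets, and by (A) it is not increased by $L$. Hence
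$$w_P(\mathscr H_{n,\delta})\le\delta m^{1/2}+4w_P(\mathscr F'(\eta))\qquad\text{for all }n.\tag{4.3}$$

On $\mathscr F$ we may realize $W_P(f)$ as $G_P(f)+\xi P(f)$, with $\xi$ an independent standard normal variable. Consequently
$$w_P(\mathscr F'(\eta))\le E\sup_{\rho_P(f,g)<\eta}|G_P(f)-G_P(g)|+\eta.$$
The right side tends to $0$ with $\eta$, by uniform continuity and dominated convergence. Letting $n\to\infty$, then $\delta\to0$, then $\eta\to0$ in (4.2) and (4.3) proves (4.1).

*Necessity.* A $P$-Donsker class is $P$-pregaussian by definition. Property (2.3) is known for all Donsker classes (van der Vaart and Wellner (1996), Section 2.3), and we include a direct argument for completeness.

Fix $0<\eta\le1/10$. By Theorem 2.1 there are $\delta>0$ and $n_0$ such that the class $\mathscr G:=\{f-g:f,g\in\mathscr F,\ \rho_P(f,g)<\delta\}$ has the following property. For each $n\ge n_0$, we have $\|\nu_n\|_{\mathscr G}\le1$ on a measurable set $A_n\subset T^n$ with $P^n(A_n)\ge1-\eta$.

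Put $D:=\sup_{h\in\mathscr G}|h-P(h)|$. It is finite a.e., since $\nu_1\in l^\infty(\mathscr F)$ a.s. By a *section* of $A_n$ we mean a subset of $T$ obtained by fixing all coordinates but one. If $t$ and $t'$ belong to the same section, then
$$D(t)\le D(t')+2\sqrt n.\tag{4.4}$$
Some section $C$ of $A_{n_0}$ has $P(C)\ge1/2$. By (4.4), $D$ is bounded on $C$, say by $c$.

Let $n\ge\max(n_0,c^2)$ and $B:=[D^*>3\sqrt n]$. A section of $A_n$ of measure greater than $1/2$ meets $C$. By (4.4), $D\le3\sqrt n$ on such a section, so it meets $B$ in a null set. For each $i\le n$, Markov's inequality shows that the section determined by $(X_j)_{j\ne i}$ has measure at most $1/2$ with probability at most $2\eta$. Hence
$$\mathbb P[(X_1,\dots,X_n)\in A_n,\ X_i\in B]\le2\eta P(B).$$

Let $S:=\sum_{i\le n}1_B(X_i)$ and $\lambda:=ES=nP(B)$, so that $ES^2\le\lambda(1+\lambda)$. Summing over $i$ on $A_n$, and using the Cauchy–Schwarz inequality on its complement, we get
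$$\lambda\le2\eta\lambda+\big(\eta\lambda(1+\lambda)\big)^{1/2}.$$
Since $\eta\le1/10$, this forces $\lambda\le2\eta$.

Finally, $\rho_P$-total boundedness gives $F_P^*\le D^*+R$ a.e., where $R$ is the maximum of finitely many functions $|f-P(f)|$ with $f\in\mathscr F$. As $R$ is square integrable, $nP[R>\sqrt n]\to0$. Therefore
$$\limsup_{n\to\infty}nP[F_P^*>4\sqrt n]\le2\eta.$$
Since $\eta$ is arbitrary and the tail is monotone, (2.3) follows. □
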